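# Whom to Collaborate with among Many Models: A Polynomial-Time Collaborative Dynamic Bandit with an Optimal Leading Term

Claude

*Autonomous unpublished manuscript*

## Abstract

In a collaborative dynamic bandit, users switch at unknown times among $K$ unknown linear preference models in $\mathbb R^d$. If the models were known, $S$ stationary periods over $T$ rounds would cost regret of order $\sqrt{ST}$. When they are unknown and not separated, the efficient methods known to us multiply this term by a power of $d$ or of $K$.

We remove that factor. For diverse stochastic arm sets with a known distribution, we give a polynomial-time algorithm with regret
$$\tilde O\big(\sqrt{ST}+K^{3/2}\sqrt{dT}+K^{23}(\Gamma+\sqrt T)\big),$$
where $\Gamma$ is the number of hidden changes. The leading term is optimal even for a learner who is given the models. Arrivals, change points and model assignments are arbitrary, and no gap or detectability condition is assumed. The main tool is a subspace of polynomial dimension that retains a logarithmic tensor power of any popular model near a current guess, whatever the other users do. It also learns mixtures of linear regressions in polynomial time from batches of polylogarithmic size.

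## 1 INTRODUCTION

A recommender system benefits from collaboration when a new user, or one whose taste has just changed, can be served by a model learned from other people. Li, Wu and Wang [1] formalized this idea. Their users move asynchronously among $K$ shared linear models, and their algorithm CoDBand combines a change detector with a Gibbs sampler. Its analysis assumes detectable changes and a reward gap between models.

The question behind that work is whether a learner can pay once to learn the models and afterwards pay only to recognize them. Recognizing one of $K$ known models costs $\tilde O(\sqrt\tau)$ regret in a period of length $\tau$, hence $\tilde O(\sqrt{ST})$ in total. Exponential-time methods attain this leading term. Restarting after each change gives $\sqrt{dST}$, and learning the span of the models gives $\sqrt{KST}$.

The remaining factor reflects a computational obstacle. Even inside that span, an estimate from $\tau$ observations has error $\sqrt{K/\tau}$. The learner must tell apart models at distance $\tilde O(1/\sqrt\tau)$, so it cannot choose collaborators by comparing individual estimates. Changes of that size are equally hard to detect, so the data from which models are learned contain unrecognized blends of models.

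We overcome both difficulties in polynomial time (Theorem 6). The regret is $\tilde O(\sqrt{ST})$ once $S\ge K^3d+K^{46}$, provided that either there are no hidden changes or the average period has length at least $K^{46}$. Periods may be much shorter than the dimension. The exponents are large and have not been optimized, so this is a result about polynomial-time solvability rather than a practical algorithm.

## 2 RELATED WORK

Online clustering of bandits [3, 4] and its non-stationary extensions [1, 2] pool users whose individual estimates agree. Their identification costs depend on the dimension and on a separation parameter. Shared-representation methods [5, 6] replace the dimension by the rank, and retain a power of the rank in the cost per task. Gains from recurring parameters are also studied in [7]. Long-term-memory forecasters [8, 9], run over a net of $\mathbb R^d$ and combined with the reduction of [10], remove both dependences but take time exponential in $d$.

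The offline counterpart is mixed linear regression with small batches. Kong et al. [11] need some batches of size $\tilde\Omega(\sqrt K)$. Higher-moment methods [12, 13] reduce this to any fixed power of $K$, with a cost that becomes superpolynomial as the power tends to zero.

Our closest technical antecedent is the work of Liu and Li [14], who introduced iterated projections for representing high-order moments implicitly. They cluster separated mixtures of translates of a known distribution. Diakonikolas and Kane [15] developed implicit moments further, including density estimation for Gaussian mixed regression. These constructions use the fact that a mixture with few components has a low-rank moment tensor. Our blends can have unboundedly many distinct means. The new ingredient is a test that keeps the implicit representation small without a rank assumption (Lemmas 3 and 4).

We also draw on greedy play under covariate diversity [16], reweighting to extract a vector from a tensor [17], filtering for list decoding [18], and Lepski's method for choosing a scale [19].

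## 3 Methodology

We first reduce recommendation to estimation, then describe the environment and the algorithm. Throughout, $C,C_0,C_1,C_2$ are absolute constants, $\operatorname{sym}(M)=(M+M^\top)/2$, and $\tilde O$ hides powers of $\log(2AdT)$.

### 3.1 Contextual bandit with diverse arms

In round $t$, user $u_t$ arrives with an unknown preference $\theta_t$, where $\|\theta_t\|\le1$. The learner selects $x_t$ from a list $\mathcal A_t\subset\mathbb R^d$ of at most $A$ arms and observes $r_t=\langle x_t,\theta_t\rangle+\eta_t$. The regret is
$$R_T=\sum_{t\le T}\max_{x\in\mathcal A_t}\langle x-x_t,\theta_t\rangle .$$
Let $x(w)$ be the first arm maximizing $\langle x,w\rangle$, and put $\Sigma(w)=\mathbb E[x(w)x(w)^\top]$.

**Assumption.** The arm lists are i.i.d., and all lists and noises are independent. Each arm satisfies $\mathbb E e^{\langle x,v\rangle^2/4}\le2$ for unit $v$. The noise is centered and satisfies $\mathbb E e^{\eta_t^2/4}\le2$. For a known $\nu\in(0,1]$ and every $w$, we have $\Sigma(w)\succeq\nu I$, and the learner can evaluate $\Sigma(w)$.

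The eigenvalue condition plays the role of the context regularity in [1–3]. Access to $\Sigma$ is an additional requirement. Independent standard Gaussian arms satisfy the assumption with $\nu=1$. Uniformly random unit arms satisfy it after multiplying features by $\sqrt d$, with $\nu$ depending only on $A$.

The algorithm plays $x_t=x(w_t)$ for its current estimate $w_t$ and forms
$$g_t=\Sigma(w_t)^{-1}x_tr_t .$$
Given $w_t$, this vector has mean $\theta_t$.

Call a random vector $X$ *tame* if $\mathbb Ee^{\langle X,v\rangle}\le e^{\|v\|^2}$ whenever $\|v\|\le1$. Every projection of $g_t$ is a product of two sub-Gaussian variables, so $(g_t-\theta_t)/\kappa$ is tame for $\kappa=C\log(2A)/\nu$. From now on we divide $g_t$ and all preferences by $\kappa$.

For the optimal arm $x^*$, greedy play gives $\langle x^*-x_t,\theta_t\rangle\le\langle x^*-x_t,\theta_t-w_t\rangle$. The sub-Gaussian maximal inequality therefore yields
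$$\mathbb E R_T\le C\kappa\sqrt{\log (2A)}\;\mathbb E\sum_t e_t,\qquad e_t=\min\{1,\|w_t-\theta_t\|\}.\tag{1}$$

### 3.2 An abruptly changing environment

There are $N$ users. Every $\theta_t$ belongs to an unknown set $\{\phi_1,\dots,\phi_K\}$, with $2\le K\le T$. A *change* occurs when a user's preference differs from that at her previous visit. There are $\Gamma$ changes and thus $S=N+\Gamma$ stationary periods. The sequence $(u_t,\theta_t)_{t\le T}$ is arbitrary but fixed in advance. The learner knows $T$ and $K$, but not $S$ or $\Gamma$.

### 3.3 Collaborative refinement

Put $L=\lceil C_0\log(2dT)\rceil$. A *scale* is a power of two $\ell\le T$, and its noise level is $\varepsilon_\ell=6L/\sqrt\ell$.

Divide each user's visits into consecutive *cycles*. A cycle has one round for each pair $(\ell,a)$, where $\ell$ is a scale and $0\le a\le4L$. Its length is thus $\tilde O(1)$. In every cycle, independent fair coins decide whether to swap the rounds assigned to $(\ell,1)$ and $(\ell,2)$.

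At scale $\ell$, group each user's cycles into consecutive *blocks* of $\ell$ cycles. The *view* $y_a$ of a block is the average of $g_t$ over its $\ell$ rounds assigned to $(\ell,a)$. The data of a block are not read until it ends, at which point it is *opened*. A block is *$\phi$-pure* if the user's preference equals $\phi$ throughout its cycles.

#### 3.3.1 Tracking

Each user has an estimate $w^u$, initially zero. Each scale has a matrix $G$, initially zero, together with a library of vectors and a collection of refiners, both initially empty. Let $p=\min\{K,d\}$.

**Algorithm 1.** In round $t$, play greedily with $w_t=w^{u_t}$. When a cycle of user $u$ ends, open all her blocks that end with it, in decreasing order of scale. For each such block, use the state of its scale, write $\varepsilon=\varepsilon_\ell$, and do the following.

1. Let $V\in\mathbb R^{d\times p}$ consist of orthonormal eigenvectors for the $p$ largest eigenvalues of $G$.
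2. Let $\mathcal C$ contain $0$, $VV^\top y_1$, the library, and the proposals of all refiners.
3. Let the *output* $\hat c$ be the point of $\mathcal C$ nearest to $y_0$.
4. If $\|w^u-y_0\|^2-\|\hat c-y_0\|^2>2\varepsilon\|w^u-\hat c\|$, set $w^u=\hat c$.
5. Update every refiner, and add $\operatorname{sym}(y_1y_2^\top)$ to $G$.
6. Add $c=VV^\top\hat c$ to the library. Start a refiner $(c,V,\Delta,q)$ for every power of two $q\le T$ and every $\Delta=2(1-1/L)^j\ge10L^2\varepsilon$ with $j\in\{0,1,\dots\}$.

#### 3.3.2 Refinement

A refiner looks for models at distance about $\Delta$ from $c$. Define
$$W=1600L^2K^4,\qquad D=W^2/K,\qquad R=49W^5,\qquad\lambda=\frac q{200L^2},$$
and
$$\rho(z_1,\dots,z_k)=\bigotimes_{a=1}^k\big(z_az_a^\top+L^{-2}I\big).$$
For $1\le k\le L$, the refiner keeps a subspace $E_k\subset(\mathbb R^p)^{\otimes k}$ and a symmetric operator $M_k$ on $(\mathbb R^p)^{\otimes k}$, both initially zero. Let $\Pi_k$ be the projection onto $E_k$, let $\Pi_0=1$, and put $P_k=\Pi_{k-1}\otimes I$.

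**Algorithm 2.** Given a block, set $z_a=V^\top(y_a-c)/\Delta$ for $a\ge1$.

*Propose.* For each $k\le L$, let $v_k$ be a top unit eigenvector of the symmetric matrix $H_k$ defined by
$$x^\top H_kx=\operatorname{tr}\big[\Pi_L\big(\rho(z_1,\dots,z_{k-1})\otimes xx^\top\otimes I^{\otimes(L-k)}\big)\big].$$
Propose the points $c\pm\Delta Vv_k$.

*Update.*

1. For each $k$, compute
$$\Psi_k=\big(\operatorname{tr}[P_k\,\rho(z_1,\dots,z_k)\,P_k\,\rho(z_{L+1},\dots,z_{L+k})]\big)^{1/2},$$
$$f=P_k(z_{2L+1}\otimes\dots\otimes z_{2L+k}),\qquad f'=P_k(z_{3L+1}\otimes\dots\otimes z_{3L+k}).$$
If $\Psi_k\le2W$ and $\|f\|\|f'\|\le R$, add $\operatorname{sym}(ff'^\top)$ to $M_k$.
2. Then, for each $k$, while $\dim E_k<D$ and $(I-\Pi_k)M_k(I-\Pi_k)$ has an eigenvalue above $\lambda$, add a corresponding unit eigenvector to $E_k$.

The tensors are never written out. The subspaces only grow, so $E_k$ and the range of $M_k$ always lie in $E_{k-1}\otimes\mathbb R^p$, which has dimension at most $DK=W^2$. Store an orthonormal basis of $E_k$ as a matrix $U_k$ in those coordinates. Projections of product vectors and compressions of product operators are then computed by the recursions
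$$v\mapsto U_k^\top(v\otimes z),\qquad B\mapsto U_k^\top(B\otimes B')U_k .$$
There are $\tilde O(T)$ refiners. The algorithm therefore uses $\operatorname{poly}(d,K,T)$ arithmetic operations, eigendecompositions of polynomial size, and evaluations of $\Sigma$.

## 4 Regret Analysis

The analysis uses a number of concentration events that is a fixed polynomial in $d,T,L$. Each fails with probability at most $2(d+L)e^{-L}$. We take $C_0$ large enough that all of them hold with probability at least $1-1/T$, and that $L\ge100\log(16D)$. Lemmas 2, 4 and 5 are stated on this event. The lemmas are proved in the appendices.

Although actions are adaptive, leaving blocks unread makes their views conditionally independent.

**Lemma 1.** Condition on the coins and on the data of all previously opened blocks. The views $y_a=\mu_a+\xi_a$ of the next block are then independent, and their means $\mu_a$ are determined by the environment and the coins. Each $\sqrt\ell\,\xi_a$ is tame, and for every fixed matrix $B$,
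$$\mathbb P(\|B\xi_a\|>\varepsilon_\ell\|B\|_F)\le e^{-L},\qquad\mathbb E\xi_a\xi_a^\top\preceq\varepsilon_\ell^2I.\tag{2}$$
If the block spans $\gamma$ changes, then $\|\mu_a-\mu_b\|\le2\gamma/\ell$ for all $a,b$. With probability at least $1-e^{-L}$ over the coins, also $\|\mu_1-\mu_2\|^2\le4\varepsilon_\ell^2\gamma/\ell$.

The next lemma shows that bad candidates do no harm and that no explicit change detector is needed.

**Lemma 2.** On a $\phi$-pure block,
$$\|\hat c-\phi\|\le\min_{c\in\mathcal C}\|c-\phi\|+2\varepsilon_\ell.$$
If the latest opened scale-$\ell$ block of $u_t$ lies within her current stationary period and has output $\hat c$, then
$$\|w_t-\theta_t\|\le\|\hat c-\theta_t\|+4\varepsilon_\ell .$$

A view can be much farther than $\Delta$ from its mean. Nevertheless, the smoothed quantities in Algorithm 2 are accurate up to a constant factor.

**Lemma 3.** Let $m\le2L$, let $B$ be a fixed positive semidefinite operator on $(\mathbb R^p)^{\otimes m}$, and put $F(z)=(\operatorname{tr}[B\rho(z_1,\dots,z_m)])^{1/2}$. The inequalities
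$$\tfrac45F(x)\le F(z)\le\tfrac54F(x)$$
hold if $\|z_a-x_a\|\le1/(10L^2)$ for all $a$. They also hold with probability at least $1-2Le^{-L}$ if the $z_a$ are distinct normalized views of a new block and the $x_a$ are their means.

Call $q$ *admissible* for a scale $\ell$ with $n$ blocks in total if
$$n\le K^3q,\qquad q\ge C_1L^{25}K^{43},\qquad q\sqrt\ell\ge C_1L^{12}K^{20}\Gamma.\tag{3}$$

**Lemma 4.** Consider a refiner with admissible $q$ and a model $\phi$ for which $\vartheta=V^\top(\phi-c)/\Delta$ satisfies $1-1/L\le\|\vartheta\|\le1$. Once the refiner has processed $Lq$ blocks that are $\phi$-pure, on every later $\phi$-pure block some $v_k$ satisfies $\min_\pm\|\vartheta\pm v_k\|\le1/4$.

This is the main step. The test on $\Psi_k$ limits the signal energy of an accepted block to $O(\sqrt{DK})$, the *square root* of the dimension in which the test is performed. A level of dimension $D$ can therefore create only $\operatorname{poly}(K,L)\sqrt D$ directions at the next level. This recursion has a polynomial fixed point, so the dimension does not grow with the tensor order.

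For a scale with $n$ blocks, set
$$\Lambda=C_2\big(L\sqrt{nd}+LKd+\Gamma/\ell\big).$$
Call a $\phi$-pure block *ready* if at least $\Lambda$ earlier blocks of its scale were $\phi$-pure. Call it *sharp* if its output is within $11L^2\varepsilon_\ell$ of $\phi$.

**Lemma 5.** The output of a ready $\phi$-pure block is within $4\sqrt K\varepsilon_\ell$ of $\phi$. If a power of two $q\le T$ is admissible, then for each model at most $3L^2q$ ready blocks of that scale are not sharp.

Combining these lemmas gives the regret bound.

**Theorem 6.** In the setting of Sections 3.1 and 3.2, Algorithm 1 runs in polynomial time and satisfies
$$\mathbb ER_T=\tilde O\Big(\nu^{-1}\big[\sqrt{ST}+K^{3/2}\sqrt{dT}+K^{23}(\Gamma+\sqrt T)\big]\Big).$$

*Proof.* By (1), it suffices to bound $\sum_te_t$. The failure event contributes at most $1$ to its expectation. Put
$$H=\sqrt{ST}+C_1L^{13}K^{23}(\Gamma+\sqrt T).$$
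We may assume $H\le T$. Let $\ell_*$ be the largest power of two not exceeding $(T/H)^2$. Then
$$S\sqrt{\ell_*}\le H,\qquad H\le T/\sqrt{\ell_*}\le\sqrt2H.$$

Let $q$ be the smallest power of two that is at least $T/(K^2\ell_*)$. For $\ell_*/K\le\ell\le\ell_*$,
$$n\le T/\ell\le K^3q,\qquad q\ge\frac{H^2}{K^2T},\qquad q\sqrt\ell\ge\frac H{K^{5/2}}.$$
Thus $q$ is admissible at all these scales.

Let $a_t$ be the number of complete cycles of $u_t$ in her current period before round $t$. Rounds with $a_t<2$ contribute $\tilde O(S)$. For every other round, let $\ell(t)$ be the largest scale not exceeding $\min\{a_t/2,\ell_*\}$. For each $\ell\le\ell(t)$, her latest opened block $B_\ell(t)$ of scale $\ell$ lies within the period. Lemmas 2 and 5 give
$$\begin{aligned}e_t\le{}&12L^2\varepsilon_{\ell(t)}+8\sqrt K\,\varepsilon_{\ell(t)}\mathbf 1\{B_{\ell(t)}(t)\text{ is ready but not sharp}\}\\&+12\sqrt K\sum_{\ell\le\ell(t)}\varepsilon_\ell\,\mathbf 1\{B_\ell(t)\text{ is not ready}\}.\end{aligned}\tag{4}$$
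To justify the last term, take the smallest $\ell$ whose block is not ready. If $\ell>1$, use the ready block of scale $\ell/2$. If $\ell=1$, use $e_t\le1$.

For $\ell<\ell_*$, only $\tilde O(S\ell)$ rounds have $\ell(t)=\ell$. Also, any one block equals $B_\ell(t)$ in only $\tilde O(\ell)$ rounds. We sum the terms of (4) in turn.

- The first term contributes $\tilde O(S\sqrt{\ell_*}+T/\sqrt{\ell_*})=\tilde O(H)$.
- At scales below $\ell_*/K$, the second contributes $\tilde O(\sqrt K\,S\sqrt{\ell_*/K})=\tilde O(H)$. At the remaining scales, Lemma 5 bounds it by $\tilde O(K^{3/2}q\sqrt{\ell_*})=\tilde O(H)$.
- At each scale, at most $\min\{n,K\lceil\Lambda\rceil\}=\tilde O(K\sqrt{nd}+K\Gamma/\ell)$ pure blocks are not ready. Since $n\ell\le T$, the third term contributes $\tilde O(K^{3/2}(\sqrt{dT}+\Gamma))$. ∎

**Remarks.** Taking $\ell_*\approx T/S$ and ignoring sharpness shows that the same algorithm also has regret $\tilde O(\nu^{-1}[\sqrt{KST}+K^{3/2}(\sqrt{dT}+\Gamma)])$. It can also dispense with knowledge of $K$, by maintaining subspaces and refiners for all powers of two up to $2T$ and pooling their candidates. Lemma 2 needs only that $\mathcal C$ has polynomial size and does not use $y_0$.

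## 5 Evaluations

We report no experiments. Instead, we compare Theorem 6 with a lower bound and apply it to the offline problem.

### 5.1 Optimality

The following standard argument shows that the leading term and the dependence on $d$ cannot be improved.

**Proposition 7.** Take two independent standard Gaussian arms and standard Gaussian noise. For $S\le T$, every algorithm has worst-case regret $\Omega(\sqrt{ST})$, even with two known models. If $S\ge K$ and $T\ge Kd$, it also has worst-case regret $\Omega(\sqrt{KdT})$ with unknown models.

*Proof.* Serve a user for $\tau\ge m$ rounds. Independently of other users, draw her preference $\theta$ uniformly from $\{\pm b/\sqrt m\}^m\times\{0\}^{d-m}$, where $b^2=m/(8\tau)$. The information that the history carries about $\theta$ is at most $\frac12\sum_t\mathbb E\langle x_t,\theta\rangle^2\le\tau b^2$, summing over her rounds.

Pinsker's inequality, applied to the independent coordinates, bounds the posterior mean $\bar\theta$ by $\mathbb E\|\bar\theta\|^2\le2\tau b^4/m=b^2/4$. The learner earns at most $\mathbb E\|\bar\theta\|/\sqrt\pi$ per round, while the best arm earns $b/\sqrt\pi$. This user therefore contributes regret $\Omega(\sqrt{m\tau})$. Use $S$ users with $m=1$, or $K$ users with $m=d$. ∎

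### 5.2 Mixed linear regression with small batches

**Corollary 8.** Suppose each of $n$ batches contains $b$ independent samples from one of at most $K$ regressors in the unit ball. Let the covariates be isotropic, with covariate and noise tails as in Section 3.1. Set $T=nb$, enlarge $K$ if necessary so that $K\ge4L$, and assume
$$b\ge4L+1,\qquad n\ge CL^{25}(K^{46}+K^2d).$$
In polynomial time one can output $n$ vectors such that, with probability at least $1-1/T$, every regressor generating at least $n/K$ batches is within $\tilde O(b^{-1/2})$ of one of them.

*Proof.* Use $g=xr$ and treat each batch as a pure block with $\ell=\lfloor b/(4L+1)\rfloor$. The proofs at a single scale do not require $\ell$ to be a power of two. A power of two $q\in[n/K^3,2n/K^3]$ is admissible, and $\lceil\Lambda\rceil+3L^2q<n/K$. By Lemma 5, each such regressor has a sharp block. ∎

Thus polylogarithmic batches suffice for any fixed accuracy, without separation and without Gaussian covariates.

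## 6 Conclusions & Future Work

In the environment of [1], a polynomial-time learner can attain the leading regret term of a learner who knows all the models. It needs neither detectable changes nor separated models.

Three limitations remain. The power of $K$ in the lower-order terms is large. The term $K^{23}\Gamma$ makes the bound suboptimal when hidden changes are frequent; it arises because a change gives the views of a block slightly different means. Finally, the arm distribution must be diverse and its greedy covariances known.

## A Proof of Lemma 1

Given the coins, the rounds used by different views form disjoint deterministic sets, and blocks are opened in a deterministic order. Let $\mathcal F_i$ be generated by the coins and by the pairs $(\mathcal A_t,\eta_t)$ used in the first $i$ opened blocks.

By induction, every estimate played before block $i$ is opened is $\mathcal F_{i-1}$-measurable. The pairs used by block $i$ are independent of one another and of $\mathcal F_{i-1}$. Its vectors $g_t$ are therefore conditionally independent, with means $\theta_t$ and tame errors.

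A linear combination of successively conditionally tame vectors is tame if its coefficients are fixed and their squares sum to at most one. In particular, $\sqrt\ell\,\xi_a$ is tame.

For tame $X$, unit $v$ and an integer $m\ge2$,
$$\mathbb E|\langle X,v\rangle|^m\le m!\,\mathbb Ee^{|\langle X,v\rangle|}\le2e\,m!\le(2m)^m .$$
Minkowski's inequality over the rows of $B$ gives $(\mathbb E\|BX\|^m)^{1/m}\le2m\|B\|_F$. Markov's inequality with $m=L$, together with the case $m=2$, proves (2).

The means of two views receive different contributions only from cycles containing a change. Each such cycle contributes a difference of norm at most $2/\ell$. Finally, $\mu_1-\mu_2=B\sigma$ for a vector $\sigma$ of fair signs and a fixed matrix with $\|B\|_F^2\le4\gamma/\ell^2$. Since $\sigma$ is tame, the last claim follows from the same tail bound. ∎

## B Proof of Lemma 2

Neither $\mathcal C$ nor the current $w^u$ uses $y_0$. By (2), $|\langle\xi_0,a-b\rangle|\le\varepsilon\|a-b\|$ for all $a,b\in\mathcal C\cup\{w^u\}$. On a $\phi$-pure block,
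$$\|a-\phi\|^2-\|b-\phi\|^2=\|a-y_0\|^2-\|b-y_0\|^2+2\langle\xi_0,a-b\rangle.$$
Since $\|a-b\|\le\|a-\phi\|+\|b-\phi\|$, for every $s\ge0$ we obtain
$$\|a-y_0\|^2-\|b-y_0\|^2\le s\|a-b\|\quad\Longrightarrow\quad\|a-\phi\|\le\|b-\phi\|+s+2\varepsilon.$$
The case $s=0$ is the first claim. The case $s=2\varepsilon$ shows that $\|w^u-\phi\|\le\|\hat c-\phi\|+4\varepsilon$ after step 4. The identity also shows that a replacement on a pure block can only reduce the error.

Now consider the latest opened scale-$\ell$ block of $u_t$. Any block of hers opened after it has a smaller scale, because opening a larger block is followed at once by opening one of scale $\ell$. These later blocks start no earlier than it does, so they are $\theta_t$-pure as well. The bound therefore persists until round $t$. ∎

## C Proof of Lemma 3

Replace $x_a$ by $z_a$ one argument at a time. As a function of argument $a$ alone,
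$$F^2=\|Qz\|^2+L^{-2}\|Q\|_F^2$$
for a matrix $Q$ depending only on $B$, on $z_1,\dots,z_{a-1}$, and on $x_{a+1},\dots,x_m$. Hence $F\ge\|Q\|_F/L$, and the replacement changes $F$ by at most $\|Q(z_a-x_a)\|$.

In the first case this change is at most $\|Q\|_F/(10L^2)$. In the second case the same bound holds with probability at least $1-e^{-L}$, by independence, (2), and $\varepsilon/\Delta\le1/(10L^2)$. Each replacement thus multiplies $F$ by a factor within $1\pm1/(10L)$. There are at most $2L$ replacements. ∎

## D Proof of Lemma 4

**Step 1: $M_k$ is close to a positive operator of small trace.** Fix $k$ and a block spanning $\gamma$ changes, and condition on the earlier blocks. Write $P=P_k$, so that $\operatorname{rank}P\le W^2$. Let $x=\mathbb Ez_1$. By Lemma 1, all normalized view means lie within $h=2\gamma/(\ell\Delta)$ of $x$, and $10L^2h\le\gamma/\sqrt\ell$. Define
$$u=Px^{\otimes k},\qquad\psi=\|P\rho(x,\dots,x)P\|_F .$$
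Since $\rho(x,\dots,x)\succeq(xx^\top)^{\otimes k}$, and by the rank bound,
$$\|u\|^2\le\psi,\qquad\operatorname{tr}[P\rho(x,\dots,x)]\le W\psi.\tag{5}$$
The statistic $\Psi_k$ has the form in Lemma 3, with $B=\operatorname{vec}(P)\operatorname{vec}(P)^\top$. It equals $\psi$ when all its arguments equal $x$.

Call the block *regular* if $h\le1/(10L^2)$ and $\psi\le4W$. Let $\pi$ be the conditional probability that $\Psi_k\le2W$. Define $\bar Z=\pi uu^\top$ for a regular block and $\bar Z=0$ otherwise. Let $Z$ be the actual increment of $M_k$, so that $\|Z\|_F\le R$. We claim that
$$\|\mathbb EZ-\bar Z\|_F\le\frac1W+10L^2Rh+2Le^{-L}R.\tag{6}$$

If $h>1/(10L^2)$, the middle term suffices. If $h\le1/(10L^2)$ and $\psi>4W$, two applications of Lemma 3 give $\Psi_k\ge\frac{16}{25}\psi>2W$ except with probability $2Le^{-L}$. The last term then suffices.

For a regular block, put $\Phi(x_1,\dots,x_k)=(\operatorname{tr}[P\rho(x_1,\dots,x_k)])^{1/2}$. By (5) and Lemma 3, $\Phi\le\frac52W$ whenever all arguments are within $h$ of $x$. Since $\mathbb Ez_az_a^\top\preceq\rho(\mathbb Ez_a)$, independence gives
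$$\mathbb E\|f\|^2\le7W^2,\qquad\mathbb E\|f'\|^2\le7W^2.$$
Discarding the event $\|f\|\|f'\|>R$ therefore changes $\mathbb Eff'^\top$ by at most $49W^4/R=1/W$ in Frobenius norm.

A vector $v$ of norm at most $h$ satisfies $vv^\top\preceq L^2h^2\rho(x)$. Telescoping over the $k$ tensor factors gives $\|\mathbb Ef-u\|\le\frac52L^2hW$, and likewise for $f'$. Hence
$$\|\mathbb Ef\,\mathbb Ef'^\top-uu^\top\|_F\le13L^2hW^2.$$
The quantities $\Psi_k,f,f'$ use disjoint views and are independent. This proves (6).

Let $\bar M_k$ be the running sum of the $\bar Z$. It is positive semidefinite and nondecreasing. By (3) and (5),
$$\operatorname{tr}\bar M_k\le4Wn\le4WK^3q=D\lambda/2.\tag{7}$$

Pinelis's inequality [20] states that a Hilbert-space martingale with $n$ increments of norm at most $b$ stays within $b\sqrt{2nL}$ of its start, except with probability $2e^{-L}$. Apply it to the increments $Z-\mathbb EZ$ with $b=2R$, and sum (6). At all times,
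$$\|M_k-\bar M_k\|_F\le\frac nW+\frac{R\Gamma}{\sqrt\ell}+4R\sqrt{nL}\le\frac\lambda2.\tag{8}$$
Indeed, $R=O(L^{10}K^{20})$, so (3) makes each of the three terms at most $\lambda/8$ when $C_1$ is large.

**Step 2: the dimension cap never binds.** The vectors added to $E_k$ are orthonormal. By (8), each satisfies $v^\top\bar M_kv>\lambda/2$ when it is added and at all later times. By (7), there are fewer than $D$ of them. Consequently, after every update,
$$v^\top\bar M_kv\le3\lambda/2\qquad\text{for every unit }v\perp E_k.\tag{9}$$

**Step 3: the subspaces capture the model.** On a $\phi$-pure block, $x=\vartheta$, $h=0$, and $\psi\le(1+L^{-2})^LW\le1.1W$. The block is regular, and $\pi\ge0.9$ by Lemma 3.

Put $\eta=1/(10L)$. We show by induction on $k$ that, once $kq$ such blocks have been processed,
$$\|(I-\Pi_k)\vartheta^{\otimes k}\|\le k\eta.\tag{10}$$
The case $k=0$ is trivial. Given the claim for $k-1$, each of the next $q$ such blocks has $\|u-\vartheta^{\otimes k}\|\le(k-1)\eta$.

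Let $e$ be the left side of (10) after these blocks, and suppose $e>(k-1)\eta$. For $v=(I-\Pi_k)\vartheta^{\otimes k}/e$, each of them has $\langle v,u\rangle\ge e-(k-1)\eta$. By (9),
$$0.9\,q\,\big(e-(k-1)\eta\big)^2\le3\lambda/2=0.75\,q\eta^2.$$
This proves (10), which persists because $E_k$ only grows. Since $\|\vartheta\|^L\ge1/3$, we conclude that
$$\|\Pi_L\vartheta^{\otimes L}\|^2\ge\tfrac19-\tfrac1{100}>\tfrac1{10}.\tag{11}$$

**Step 4: a pure block extracts the direction.** On a later $\phi$-pure block, put
$$b_k=\operatorname{tr}\big[\Pi_L\big(\rho(z_1,\dots,z_k)\otimes I^{\otimes(L-k)}\big)\big].$$
Then $b_0\le D$, while Lemma 3 and (11) give $b_L\ge1/16$. Since $L\ge100\log(16D)$, some $k$ has $b_k/b_{k-1}\ge0.99$.

The matrix $\hat H_k=H_k/b_{k-1}$ is positive semidefinite with trace one, and
$$b_k/b_{k-1}=z_k^\top\hat H_kz_k+L^{-2}.$$
It does not depend on $z_k$. Thus (2) gives $\|\hat H_k^{1/2}(z_k-\vartheta)\|\le1/(10L^2)$ simultaneously for all $k$.

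For the chosen $k$, it follows that $\vartheta^\top\hat H_k\vartheta\ge0.97$. The top eigenvalue is therefore at least $0.97$, and all others are at most $0.03$. Hence $\langle v_k,\vartheta\rangle^2\ge0.94$, and
$$\min_\pm\|\vartheta\pm v_k\|^2\le2-2\sqrt{0.94}<\tfrac1{16}.\qquad\blacksquare$$

## E Proof of Lemma 5

**Step 1: the subspace.** We show that on a ready $\phi$-pure block,
$$\|\phi-VV^\top\phi\|\le\varepsilon.\tag{12}$$
This is trivial if $d\le K$. Otherwise, write the views $y_1,y_2$ of the earlier blocks as $\mu_i+\xi_i$ and $\mu_i'+\xi_i'$. For unit $v$, let $a(v)^2=\sum_i(\langle\mu_i,v\rangle^2+\langle\mu_i',v\rangle^2)$. Then
$$\begin{aligned}v^\top Gv={}&\tfrac12a(v)^2-\tfrac12\sum_i\langle\mu_i-\mu_i',v\rangle^2\\&+\sum_i\big(\langle\mu_i,v\rangle\langle\xi_i',v\rangle+\langle\mu_i',v\rangle\langle\xi_i,v\rangle\big)+v^\top\Big(\sum_i\xi_i\xi_i'^\top\Big)v.\end{aligned}$$
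By Lemma 1, the second term has magnitude at most $2\varepsilon^2\Gamma/\ell$.

Write the third term as $\langle Uv,\Xi v\rangle$, where the rows of $U$ are the means and the rows of $\Xi$ are the matching noises. Given the coins, $U$ is deterministic and has rank at most $K$. Let the columns of $O$ be an orthonormal basis of its column space. By tameness, every entry of $O^\top\Xi$ has magnitude at most $\varepsilon$. The third term thus has magnitude at most
$$a(v)\,\varepsilon\sqrt{Kd}\le\tfrac14a(v)^2+\varepsilon^2Kd.$$

For the fourth term we use the matrix Freedman inequality [21]. A $d\times d$ martingale with increments of norm at most $b$, and both predictable quadratic variations of norm at most $\sigma^2$, has norm $O(\sigma\sqrt L+bL)$ except with probability $2de^{-L}$. Set
$$X_i=\xi_i\xi_i'^\top\,\mathbf 1\{\|\xi_i\|,\|\xi_i'\|\le\varepsilon\sqrt d\}.$$
By (2), the truncation is inactive on our event. We have $\|X_i\|\le\varepsilon^2d$, and both conditional second moments are at most $\varepsilon^4dI$. By Cauchy–Schwarz, the conditional mean has norm at most $\varepsilon^2d\sqrt{2e^{-L}}$. The fourth term is therefore $O(L\varepsilon^2(\sqrt{nd}+d))$.

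For large $C_2$, these bounds give
$$v^\top Gv\ge\tfrac14a(v)^2-\tfrac14\Lambda\varepsilon^2$$
for every unit $v$. They also give $v^\top Gv\le\Lambda\varepsilon^2/4$ when $v$ is orthogonal to all the models. So the $(K+1)$-st eigenvalue of $G$ is at most $\Lambda\varepsilon^2/4$. For unit $v$ orthogonal to the columns of $V$, readiness now gives
$$2\Lambda\langle\phi,v\rangle^2\le a(v)^2\le2\Lambda\varepsilon^2,$$
which is (12).

The matrix $V$ depends only on earlier blocks. By (2) and (12), $\|VV^\top y_1-\phi\|\le(1+\sqrt K)\varepsilon$. Lemma 2 proves the first claim.

**Step 2: repeated halving.** Take a ready $\phi$-pure block with output $\hat c$ and new library point $c=VV^\top\hat c$. Let $e=\|V^\top(\phi-c)\|$. Since $0\in\mathcal C$,
$$e\le\|\hat c-\phi\|\le1+2\varepsilon.$$
If $e<10L^2\varepsilon$, then (12) puts $c$ within $(10L^2+1)\varepsilon$ of $\phi$. By Lemma 2, every later $\phi$-pure block is sharp.

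Otherwise $10L^2\varepsilon\le e\le2$, and the block starts a refiner with parameter $q$ and $(1-1/L)\Delta\le e\le\Delta$. By Lemma 4 and (12), the $(Lq+1)$-st subsequent $\phi$-pure block receives a proposal within $\Delta/4+\varepsilon$ of $\phi$. By Lemma 2, its output has error at most
$$\Delta/4+3\varepsilon\le e/2.$$

Repeat the argument from that block. Since $\varepsilon\ge T^{-1/2}$, the first case occurs after at most $L$ repetitions. Thus at most $1+L(Lq+1)\le3L^2q$ ready $\phi$-pure blocks are not sharp. ∎
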